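# Stable Blockchain Sharding with Speculative Execution: The Threshold for Deterministic Black-Box Schedulers

Claude

*Autonomous unpublished manuscript*

## Abstract

A sharded blockchain has $s$ shards, and an adversary injects transactions at rate $\rho$ with burstiness $b$. Each transaction accesses at most $k$ shards and commits only if a condition holds at each of them. When conflicting transactions must commit in different rounds, the best stable rate is known to be of order $\max\{1/k,1/\sqrt s\}$. We ask how much this improves if a shard may evaluate a subtransaction before it learns whether the preceding ones commit. We consider deterministic schedulers in the uniform communication model. Subtransactions are black boxes, and each shard evaluates at most one per round, so wrong guesses cost time.

We show that the best stable rate is $2^{-\Theta(m)}$, where $m=\min\{b,\sqrt{\log k}\}$. More precisely, we give a scheduler that is stable for $\rho\le 4^{-m}/66$, and we prove that none is stable for $\rho>C\,2^{-m/20}$, where $C$ is an absolute constant. The impossibility result allows unlimited memory, lookahead and reordering. If an evaluation may involve only a fixed number $c$ of uncommitted transactions, and $b>c$, the best rate is $\Theta(\max\{k^{-1/c},s^{-1/(c+1)}\})$. The earlier threshold is the case $c=1$.

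## 1 Introduction

Sharding distributes the accounts of a blockchain among groups of nodes that work in parallel. A transaction has one subtransaction for each shard it accesses, consisting of a condition and an action. The shards vote on their conditions, and the actions take effect only if all votes are positive.

Adhikari, Busch and Kowalski [1] studied when such a system keeps its queues bounded under adversarial injection. They gave a scheduler for rates of order $\max\{1/k,1/\sqrt s\}$ and an impossibility result of the same order. The latter uses $k+1$ pairwise conflicting transactions, of which only one may commit per round. Yet each shard in that instance serves just two of the transactions. The shards are idle almost all the time, waiting for votes cast elsewhere.

We investigate what this idle time is worth. A shard that does not know whether $T$ will commit can evaluate the next transaction both with and without the effect of $T$. Several conflicting transactions can then be decided together. We therefore drop the rule that conflicting transactions commit in different rounds. We keep atomicity, serializability and the limit of one subtransaction per shard per round.

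Covering all outcomes for $c$ transactions takes about $2^c$ evaluations, but a scheduler has other options. It can guess that everything commits and repair its mistakes. It can also build up a large backlog and prepare far ahead. Moreover, every transaction that the adversary causes to abort shortens the queue. An impossibility proof must handle all such strategies while causing very few aborts.

**Contributions.** Our results concern deterministic black-box schedulers in the uniform model, as defined in Section 3. Logarithms are in base 2. For $2\le k\le s$ and integers $b,c\ge1$, put
$$m=\min\{b,\sqrt{\log k}\},\qquad \kappa_c=\min\{k^{1/c},\,s^{1/(c+1)}\}.$$

- *Limit on speculation.* No scheduler is stable for $\rho>C\,2^{-m/20}$ (Theorem 2). This is the main technical result.
- *Speculative scheduler.* There is a scheduler that is stable for $\rho\le4^{-m}/66$, with at most $4bs$ pending transactions and latency at most $132\,b\,4^m$ (Corollary 1). For every burstiness this rate is at least $k^{-o(1)}$.
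- *Bounded depth.* Suppose that an evaluation may involve at most $c$ uncommitted transactions. Then rate $1/(33\cdot2^c\kappa_c)$ is achievable (Theorem 3). If $b>c$, rates above $c(c+1)/\kappa_c$ are not (Theorem 1). In particular, speculating on a single predecessor replaces $1/k$ by $1/\sqrt k$.

**Paper Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 contains the impossibility results. Section 5 presents the scheduler and its analysis, and Section 6 discusses what remains open.

## 2 Related Work

Adversarial queuing theory is due to Borodin et al. [4]. Busch et al. [3] applied it to transactional memory, where they obtained the threshold $\Theta(\max\{1/k,1/\sqrt s\})$ for $s$ objects. The sharding version appears in [1]. The best sharding guarantee that we know of is $\max\{1/(16k),1/(16\lceil\sqrt s\rceil)\}$, which also holds under partial synchrony and non-uniform distances [2]. All these schedulers process one conflict-free set at a time.

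Speculation is an established technique in databases. Bestavros and Braoudakis [5] run shadow copies of a transaction. In the speculative locking of Reddy and Kitsuregawa [6], a transaction runs on the values from both before and after an undecided predecessor. Our scheduler uses their mechanism. Related ideas appear in partitioned databases [7] and in blockchain execution [8, 9]. We know of no earlier analysis of the adversarial injection rate that speculation can sustain.

The batches of our scheduler form a frugal coloring. We obtain them by the local lemma argument of Hind, Molloy and Reed [10]. Theorem 1 extends the construction of [1, 3] from pairs to larger sets. Theorem 2 uses two standard tools from learning theory: a union bound over short descriptions [11], and the Sauer–Shelah lemma [12, 13], applied to many-valued functions in the spirit of Natarajan [14].

## 3 Technical Preliminaries

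**Shards and Adversary.** We use the uniform model of [1]. Time is divided into synchronous rounds, and a message between any two shards takes one round. Each shard acts as one reliable party. In any $t$ consecutive rounds, the adversary generates at most $\rho t+b$ transactions that access any given shard. Here $0<\rho\le1$ and $b$ is a positive integer. A transaction accesses at most $k$ shards, and these are known once it is generated at its home shard.

**Versions and Evaluations.** The condition and the action of a subtransaction are arbitrary deterministic functions of the state of its shard. A *version* of shard $S$ is a sequence $w$ of distinct transactions that access $S$. It stands for the state obtained by applying their actions in order. Initially, $S$ holds only the empty version.

In each round, $S$ may perform one *evaluation*. It takes a version $w$ that it holds and a generated transaction $T\notin w$ that accesses $S$, and it runs the subtransaction of $T$ on $w$. We call this an evaluation of $T$ and denote it by the string $wT$. The vote is *yes* if the condition holds, and $S$ then also holds the version $wT$. Otherwise the vote is *no*. Versions and votes may be stored forever, so we assume that no evaluation is repeated.

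Subtransactions are *black boxes*: the scheduler learns about them only through evaluations. Other computation, such as coloring, is free, as it is in [1].

**Commits and Aborts.** The scheduler maintains the sequence $Y$ of committed transactions. Its subsequence $Y|_S$ of transactions accessing $S$ is the order of the local blockchain of $S$. At the end of a round, the scheduler may decide any number of transactions, one after another.

- It may *commit* $T$, appending it to $Y$, if every shard $S$ of $T$ has voted yes on $(Y|_S)T$.
- It may *abort* $T$ if some shard $S$ of $T$ has voted no on $(Y|_S)T$.

The outcome is thus that of a serial execution. Our impossibility results hold even if the scheduler is centralized, sees all votes instantly, and may abort a transaction after a no vote on any version.

The *depth* of an evaluation $wT$ is the number of transactions of $wT$ that are not in $Y$ at the start of its round. A scheduler has depth $c$ if all its evaluations have depth at most $c$. The basic scheduler of [1] has depth 1.

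**Example 1.** Take transactions $T_1,\dots,T_{k+1}$, with a separate shard for each pair. If all conditions hold, a depth-1 scheduler needs $k+1$ rounds to commit them. With depth 2, the shard of the pair $i<j$ evaluates $T_i$, then $T_j$, and then $T_iT_j$ if the first vote was yes. These three rounds determine all $k+1$ outcomes, whatever the conditions are.

**Performance Metrics.** A transaction is *pending* until it is aborted or all its subtransactions have been appended to their local blockchains. These appends need not occur in the same round. A scheduler is *stable* if the number of pending transactions is bounded in every execution. Its *latency* is the longest time for which a transaction is pending.

## 4 Upper Bounds on the Stable Generation Rate

Both bounds use the following instance $\mathcal I(N,d)$, where $2\le d\le N$. Transactions have *types* $1,\dots,N$. There is one shard for each set $A$ of $d$ types, and we identify the shard with $A$. A transaction of type $i$ accesses every shard that contains $i$. The number of shards in use and the number accessed by one transaction are
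$$\sigma=\binom Nd,\qquad K=\binom{N-1}{d-1}=\frac{\sigma d}{N}.$$
The state of a shard is a list of transaction identifiers, and each action appends its own identifier. Only the conditions remain to be chosen.

In round $\lceil jd/\rho\rceil$, for $j=1,2,\dots$, the adversary generates one transaction of each type. Each shard receives at most $\rho t+d$ transactions in any $t$ rounds, which is allowed if $b\ge d$. The number of transactions generated in the first $H$ rounds is at least
$$\rho NH/d-N. \tag{1}$$

### 4.1 Bounded Depth

**Theorem 1 (Depth Upper Bound).** *If $b>c$, then no scheduler of depth $c$ is stable for $\rho>c(c+1)/\kappa_c$.*

*Proof.* Use $\mathcal I(N,c+1)$ with $N=\max\{c+1,\lceil\kappa_c\rceil\}$, and let all conditions be true. If $N=c+1$, then $K=\sigma=1$. Otherwise $N-1\le\kappa_c$, so $K\le(N-1)^c\le k$ and $\sigma\le NK/2\le(N-1)^{c+1}\le s$.

Suppose that $c+1$ transactions are committed in the same round. Some shard contains all their types. At that shard, the last of them in $Y$ was evaluated on a version containing the other $c$, while none of them was committed. That evaluation has depth greater than $c$, a contradiction.

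Hence at most $cH$ transactions are decided in $H$ rounds. Since $\rho N/(c+1)>c$, the queue is unbounded by (1). ∎

### 4.2 Unrestricted Speculation

**Theorem 2 (Speculation Upper Bound).** *There is an absolute constant $C$ such that no deterministic black-box scheduler, of any depth, is stable for $\rho>C\,2^{-m/20}$. At any such rate, each scheduler has an execution in which the number of pending transactions grows linearly with time.*

The adversary spoils recently evaluated transactions with a small probability, so there are few aborts. A scheduler that commits quickly must then avoid the spoiled transactions very often. We show that its evaluations, together with a short piece of advice, would predict too many of the adversary's coin tosses.

Let $q=\lfloor m/19\rfloor$. We may assume $q\ge2$, since for large $C$ the theorem is otherwise vacuous. Set
$$x=2^q,\quad N=x^4,\quad \ell=x^2,\quad L=x^8,\quad \varepsilon=x^{-3},\quad r=8q+1,\quad d=2r+1.$$
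Then $d\le N$, $d\le19q\le b$, and $K\le\sigma\le N^d\le2^{76q^2}\le k\le s$. So the adversary may use $\mathcal I(N,d)$. We divide time into *short periods* of $\ell$ rounds, and also into *long periods* of $L$ rounds. All constants hidden by $O(\cdot)$ in this section are absolute.

**The Votes.** Number the evaluations of each transaction $T$ chronologically over all shards, breaking ties in a fixed way. We say that $T$ has a *checkpoint* in round $t$ if one of its evaluations in that round has a number divisible by $K$. It is then *hot* in rounds $t,\dots,t+2\ell-1$. Each round has three steps.

1. The scheduler chooses its evaluations. This determines which transactions are hot.
2. Every hot transaction, decided or not, tosses an independent coin that shows heads with probability $\varepsilon$.
3. An evaluation of $T$ receives the vote no exactly when $T$ has tossed heads in this round or an earlier one.

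Until the final proof of this section, fix a horizon $H$ that is a positive multiple of $L$.

**Lemma 1.** *With probability at least $1-2^{-H}$, at most $x^3H$ transactions are aborted in the first $H$ rounds.*

*Proof.* There are at most $\sigma H$ evaluations, and hence at most $\sigma H/K=NH/d$ checkpoints and $2\ell NH/d$ tosses. The number of heads is therefore dominated by a binomial variable of mean $2x^3H/d\le x^3H/6$. By the Chernoff bound, a binomial variable of mean at most $R/6$ reaches $R$ with probability at most $2^{-R}$. Every aborted transaction has tossed heads. ∎

**Committed Transactions.** Let $Y$ be the commit sequence after round $H$, and let $Y_{\le T}$ be its prefix ending in $T$. For a sequence $w$ and a set $A$ of types, let $w|_A$ be the subsequence of transactions with types in $A$.

An evaluation at shard $A$ is *used* if its string is a prefix of $Y|_A$. Each $T\in Y$ has exactly $K$ used evaluations, namely $Y_{\le T}|_A$ at each of its shards $A$. Let $\mathrm{first}(T)$ and $\mathrm{last}(T)$ be the rounds of the earliest and the latest of them. The following hold for $T\in Y$.

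- **(P1)** $T$ tosses no heads up to and including round $\mathrm{last}(T)$, because its latest used evaluation receives a yes.
- **(P2)** $T$ has a checkpoint in $[\mathrm{first}(T),\mathrm{last}(T)]$. Indeed, the numbers of its used evaluations span at least $K$ consecutive integers.
- **(P3)** If $T'$ precedes $T$ in $Y$ and has the same type, then $\mathrm{first}(T')<\mathrm{first}(T)$ and $\mathrm{last}(T')<\mathrm{last}(T)$. Indeed, the two transactions access the same shards, and at each of them the used evaluation of $T$ extends that of $T'$.

Call $T\in Y$ *fast* if it is hot in round $\mathrm{last}(T)$, and *slow* otherwise. We bound both kinds with the same device.

A *guesser* is a deterministic rule that receives an advice value at the outset. In each of the first $H$ rounds, between steps 1 and 2, it names some hot transactions. It may use only the advice and the execution so far, and it names nothing if the advice does not fit the execution. Its *score* is zero if a transaction tosses heads in a round in which it is named. Otherwise its score is the number of transactions named, summed over the rounds.

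**Lemma 2.** *Suppose that the advice of a guesser ranges over a fixed set of size at most $2^B$. With probability at least $1-2^{-H}$, every advice value gives a score below $(B+H)/\varepsilon$.*

*Proof.* Fix the advice. Each named coin is selected before it is tossed, so the score reaches $z$ with probability at most $(1-\varepsilon)^z\le2^{-\varepsilon z}$. Take $z=(B+H)/\varepsilon$ and sum over the advice values. ∎

Since Lemma 2 covers all advice values at once, we may choose the advice with knowledge of the whole execution, including $Y$. Advice points to an evaluation by giving its shard and its round within a period.

**Lemma 3.** *With probability at least $1-2^{-H}$, there are $O(q^2x^3H)$ slow transactions.*

*Proof.* Consider a type $i$ and the $j$th short period $J$. Let $P_{i,j}$ be the sequence of type-$i$ transactions $T\in Y$ for which $\mathrm{first}(T)$ precedes $J$. Let $a_{i,j}$ be the number of type-$i$ transactions $T\in Y$ for which $\mathrm{last}(T)$ is at most the last round of $J$. Set $a_{i,0}=0$.

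By (P3), $P_{i,j}$ is a prefix of $Y|_{\{i\}}$. The transactions counted by $a_{i,j}$ also form a prefix, and $0\le a_{i,j}-a_{i,j-1}\le\ell$.

The sequence $P_{i,1}$ is empty. If $P_{i,j}\ne P_{i,j-1}$, then the last transaction of $P_{i,j}$ has a used evaluation $w$ in period $j-1$, and $P_{i,j}=w|_{\{i\}}$. For every $i$ and $j$, the advice either points to such a $w$ or reports no change. It also gives $a_{i,j}-a_{i,j-1}$. Thus we may take
$$B=\frac{H}{\ell}\,N\log\big((\sigma\ell+1)(\ell+1)\big)=O(q^2x^2H).$$

The guesser knows $P_{i,j}$ and $a_{i,j}$ at the start of $J$. In each round of $J$, and for each $i$, it names the hot transactions of $P_{i,j}$ in positions greater than $a_{i,j}$. For each named $T$, round $\mathrm{last}(T)$ comes after $J$. By (P1), no named coin shows heads.

Now let $T$ be slow, and let $t$ be the round of a checkpoint given by (P2). Since $T$ is not hot in round $\mathrm{last}(T)$, we have $\mathrm{last}(T)\ge t+2\ell$. The rounds $t+1,\dots,t+2\ell-1$ contain a whole short period. That period lies strictly between $\mathrm{first}(T)$ and $\mathrm{last}(T)$, and $T$ is hot throughout it. So $T$ is named at least $\ell$ times.

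By Lemma 2, the number of slow transactions is at most $(B+H)/(\varepsilon\ell)=x(B+H)=O(q^2x^3H)$. ∎

A fast transaction may toss only one coin before its used evaluations are complete. The guesser must therefore identify it in exactly the right round, using only $O(q^2)$ bits of advice per round. The next two lemmas make this possible.

**Lemma 4.** *Let $u$ and $v$ be sequences of transactions with types in $A$, where $|A|\ge2$. If $u|_\pi$ is a prefix of $v|_\pi$ for every pair $\pi\subseteq A$, then $u$ is a prefix of $v$. In particular, a sequence is determined by its restrictions to pairs of types.*

*Proof.* Suppose not, and let $w$ be the longest common prefix. Let $T$ follow $w$ in $u$. Let $T'\ne T$ follow $w$ in $v$, unless $v=w$. Choose a pair $\pi$ containing the type of $T$ and, if $T'$ exists, the type of $T'$. After $w|_\pi$, the sequence $u|_\pi$ continues with $T$, whereas $v|_\pi$ ends or continues with $T'$. This is a contradiction. ∎

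**Lemma 5.** *Fix a type $i$. For every shard $A\ni i$, let $\Lambda_A$ be a list of at most $L+1$ strings. Then at most $(N^2(L+1))^r$ sequences $Z$ satisfy $Z|_A\in\Lambda_A$ for all $A\ni i$.*

*Proof.* Represent each such $Z$ by the set
$$\varphi(Z)=\{(\pi,Z|_\pi):\pi\text{ is a pair of types}\}.$$
The map $\varphi$ is injective by Lemma 4. Every pair lies in some shard containing $i$, so $Z|_\pi$ has at most $L+1$ possible values. All the sets $\varphi(Z)$ therefore lie in a ground set of size $M\le\binom N2(L+1)$.

Take any set $R$ of $r$ ground elements. They involve at most $2r=d-1$ types, so one shard $A$ contains these types together with $i$. The intersection $\varphi(Z)\cap R$ is determined by $Z|_A$. Hence it takes at most $L+1<2^r$ values.

The Sauer–Shelah lemma [12, 13] states that if a family of subsets of an $M$-element set has fewer than $2^r$ distinct intersections with every $r$-element set, then it has at most $\sum_{j<r}\binom Mj$ members. This sum is at most $(M+1)^r\le(N^2(L+1))^r$. ∎

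**Lemma 6.** *With probability at least $1-2^{-H}$, there are $O(q^2x^3H)$ fast transactions.*

*Proof.* During a long period, call an evaluation *old* if it was made in an earlier long period. The advice has two parts.

**Part 1: recognizing the old used evaluations.** For a pair $\pi$ of types, consider the strings $w|_\pi$, where $w$ is an old used evaluation at a shard containing $\pi$. They are all prefixes of $Y|_\pi$. Let $Z_\pi$ be the longest one, or the empty string if there is none.

When a new long period begins, $Z_\pi$ either stays the same or becomes the restriction of an evaluation from the period just ended. The advice reports no change or points to that evaluation. This gives $\sigma L+1$ possibilities for each pair and each long period.

An old evaluation $w$ at shard $A$ is used if and only if $w|_\pi$ is a prefix of $Z_\pi$ for every pair $\pi\subseteq A$. The forward direction is the definition of $Z_\pi$. The converse follows from Lemma 4 with $v=Y|_A$. So the guesser knows exactly which old evaluations are used.

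**Part 2: recovering a prefix of $Y$ in round $t$.** If no transaction $T\in Y$ has $\mathrm{last}(T)=t$, the advice says so and the guesser names nothing. Otherwise, let $T$ be the latest such transaction in $Y$. The advice identifies $T$ by giving a shard that evaluates it in round $t$.

For each shard $A$ of $T$, the guesser forms a list $\Lambda_A$. It contains the evaluations at $A$ in the current long period, up to and including round $t$. It also contains the old used evaluation of $T$ at $A$, if there is one. Thus $|\Lambda_A|\le L+1$. Since $\mathrm{last}(T)=t$, the list contains $Y_{\le T}|_A$.

By Lemma 5, at most $(N^2(L+1))^r$ sequences agree with all these lists. The advice gives the lexicographic rank of $Y_{\le T}$ among them.

The guesser now knows $Y_{\le T}$, and hence the strings of the used evaluations of every $T'$ in this prefix. We have $\mathrm{last}(T')=t$ exactly when all these evaluations have been chosen by round $t$ and at least one was chosen in round $t$. The guesser names the hot transactions that pass this test. By the choice of $T$, these are all the fast transactions $T'$ with $\mathrm{last}(T')=t$.

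By (P1), no named coin shows heads. So the score equals the number of fast transactions. Since $L=N^2$, we may take
$$B=\frac HL\,N^2\log(\sigma L+1)+H\log(\sigma+1)+Hr\log\big(N^2(L+1)\big)=O(q^2H).$$
Lemma 2 bounds the score by $(B+H)/\varepsilon=O(q^2x^3H)$. ∎

*Proof of Theorem 2.* We have $\sum_{j\ge1}3\cdot2^{-jL}<1$. Hence there is an outcome of the coins for which the conclusions of Lemmas 1, 3 and 6 hold for all $H=L,2L,\dots$ simultaneously. Fix this outcome.

Define the condition of $T$ at shard $A$ to be false on state $w$ exactly when the evaluation $wT$ at $A$ received a no in this execution. This is consistent because no evaluation is repeated. The conditions are now fixed functions of the state. Since the scheduler is deterministic, running it on these transactions reproduces the execution.

For an absolute constant $C_1$, at most $C_1q^2x^3H$ transactions are decided by each of these rounds $H$. By (1), at least $\rho x^4H/(19q)-N$ have been generated. So the queue grows linearly whenever
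$$\rho>19\,C_1\,q^3\,2^{-q}.$$
Since $q=\lfloor m/19\rfloor$, the right side is at most $C\,2^{-m/20}$ for an absolute constant $C$. ∎

## 5 Speculative Scheduler for the Uniform Model

Our scheduler keeps the epochs and the leader shard of the basic scheduler in [1]. It replaces conflict-free color classes by larger groups. A *$c$-batch* is a set of transactions in which every shard is accessed by at most $c$ members. Each shard evaluates all possible outcomes of its own part of a batch, and the leader then decides the whole batch at once.

**Algorithm 1: Speculative Batch Scheduler, SBS($c$).** Each epoch has three phases.

- **Phase 1 (Collection, one round).** The home shards send the leader all transactions generated during the previous epoch.
- **Phase 2 (Batching, one round).** The leader partitions these transactions into as few $c$-batches as possible, breaking ties by a fixed rule, and orders each batch. It sends each shard its subtransactions and the timetable.
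- **Phase 3 (Execution).** The batches are processed in turn, each in four steps.
  1. *Evaluate ($2^c-1$ rounds).* Let $w=Y|_S$ at the start of the batch. Shard $S$ goes through the nonempty subsequences $uT$ of its part of the batch, shortest first. It evaluates $wuT$ if it holds the version $wu$.
  2. *Report (one round).* The shards send their votes to the leader.
  3. *Decide (one round).* The leader goes through the batch in order. It commits $T$ if every shard $S$ of $T$ voted yes on $(Y|_S)T$, and aborts $T$ otherwise. It then sends out the decisions.
  4. *Append ($c$ rounds).* Each shard appends its committed subtransactions in order and discards all versions except the new $Y|_S$.

The leader always has the votes it needs in step 3. When it reaches $T$, we have $Y|_S=wu$, where $u$ lists the members of the batch at $S$ committed so far. Each of these received a yes on the corresponding version. So $S$ held $wu$ in step 1 and evaluated $wuT$.

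Thus SBS($c$) obeys the rules of Section 3 and has depth $c$. Each shard stores at most $2^c$ versions, and each batch takes $2^c+c+1\le2^{c+1}$ rounds.

### 5.1 Analysis for Algorithm 1

**Lemma 7.** *A set of transactions that accesses each shard at most $\Delta\ge1$ times can be partitioned into at most $8\Delta\kappa_c$ sets that are $c$-batches.*

*Proof.* First consider the transactions that access at most $h\ge1$ shards. Color them independently and uniformly with $\chi=\lceil6\Delta h^{1/c}\rceil\le7\Delta h^{1/c}$ colors. For each set of $c+1$ transactions with a common shard, consider the bad event that they all receive the same color. Its probability is $p=\chi^{-c}$.

A transaction belongs to at most $h\Delta^c/c!$ such sets. So each set meets at most $(c+1)h\Delta^c/c!\le2h\Delta^c$ of them, including itself.

The Lovász local lemma [15] states that all bad events can be avoided if each has probability at most $p$, each is mutually independent of all but $D$ of the others, and $ep(D+1)\le1$. Here $ep(D+1)\le2e/6^c<1$. Hence some coloring makes every color class a $c$-batch.

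**Case 1:** $\kappa_c=k^{1/c}$. Take $h=k$, which covers all transactions.

**Case 2:** $\kappa_c=s^{1/(c+1)}$. Take $h=s^{c/(c+1)}$. The transactions with at most $h$ shards need at most $7\Delta\kappa_c$ batches. There are at most $\Delta s/h=\Delta\kappa_c$ others, and each gets its own batch. ∎

**Theorem 3 (SBS Stability).** *In the uniform model, SBS($c$) has at most $4bs$ pending transactions in every round, and latency at most $2\tau$, in each of the following cases:*

1. *$\rho\le1/(33\cdot2^c\kappa_c)$, with $\tau=33\,b\,2^c\kappa_c$;*
2. *$c=b+1$ and $\rho\le1/(5\cdot2^b)$, with $\tau=5\cdot2^b$.*

*Proof.* We show by induction that every epoch lasts at most $\tau$ rounds. The first epoch has no batches and lasts two rounds. Suppose that some epoch lasts at most $\tau$ rounds. The transactions handled in the next epoch then access each shard at most $\rho\tau+b$ times.

**Case 1:** Here $\rho\tau+b\le2b$. By Lemma 7, the next epoch lasts at most
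$$2+16b\kappa_c\cdot2^{c+1}\le33\,b\,2^c\kappa_c=\tau$$
rounds.

**Case 2:** Here $\rho\tau+b\le b+1=c$, so all the transactions fit in one batch. The next epoch lasts at most $2+2^{b+2}\le5\cdot2^b=\tau$ rounds.

In both cases at most $2bs$ transactions are generated per epoch. Each is completed by the end of the following epoch, which gives both bounds. ∎

**Corollary 1 (Stability Threshold).** *Let $2\le k\le s$, and let $\rho^*$ be the supremum of the rates at which some deterministic black-box scheduler is stable in the uniform model with burstiness $b$. Then*
$$\frac{4^{-m}}{66}\le\rho^*\le C\,2^{-m/20},\qquad m=\min\{b,\sqrt{\log k}\}.$$
*For $\rho\le4^{-m}/66$, SBS with a suitable depth has at most $4bs$ pending transactions and latency at most $132\,b\,4^m$.*

*Proof.* The upper bound is Theorem 2. If $m=b$, apply case 2 of Theorem 3. Otherwise $m=\sqrt{\log k}$, and we take $c=\lceil m\rceil$. Then $2^c\kappa_c\le2^{m+1}k^{1/m}=2\cdot4^m$, and case 1 applies. ∎

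## 6 Discussion and Conclusions

The threshold $\max\{1/k,1/\sqrt s\}$ measures the cost of waiting for decisions. When shards spend that time on alternative versions, the stable rate becomes $k^{-o(1)}$, and each shard still processes one subtransaction per round. A loss of $2^{\Theta(\sqrt{\log k})}$ remains for deterministic black-box schedulers once $b\ge\sqrt{\log k}$. Up to the constant in this exponent, nothing improves on trying every outcome within small batches.

The analysis of SBS does not need an optimal partition. It suffices to use one batch when possible, and otherwise any partition that meets the bound of Lemma 7. The Moser–Tardos algorithm [16] finds such a partition in expected polynomial time.

Our bounds match only up to a constant factor in the exponent, and Theorem 2 is informative only for large $m$. Determining that constant is open. The theorem also does not cover randomized schedulers against an adversary that fixes all conditions in advance, because our adversary reacts to the evaluations it observes. We do not know whether such schedulers can reach an inverse polylogarithmic rate. Finally, the limit relies on black-box access and on one evaluation per shard per round. A system that analyzes the code of its conditions, or evaluates the versions of one shard on many machines at once, may exceed it.

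## References

[1] R. Adhikari, C. Busch, D. R. Kowalski. Stable blockchain sharding under adversarial transaction generation. *SPAA*, 2024. arXiv:2404.04438.

[2] R. Adhikari, C. Busch, D. R. Kowalski. Near-optimal stability for distributed transaction processing in blockchain sharding. arXiv:2509.02421, 2025.

[3] C. Busch, B. S. Chlebus, D. R. Kowalski, P. Poudel. Stable scheduling in transactional memory. arXiv:2208.07359, 2022.

[4] A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan, D. P. Williamson. Adversarial queuing theory. *J. ACM* 48(1), 2001.

[5] A. Bestavros, S. Braoudakis. Value-cognizant speculative concurrency control. *VLDB*, 1995.

[6] P. K. Reddy, M. Kitsuregawa. Speculative locking protocols to improve performance for distributed database systems. *IEEE Trans. Knowl. Data Eng.* 16(2), 2004.

[7] E. P. C. Jones, D. J. Abadi, S. Madden. Low overhead concurrency control for partitioned main memory databases. *SIGMOD*, 2010.

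[8] R. Gelashvili et al. Block-STM: Scaling blockchain execution by turning ordering curse to a performance blessing. *PPoPP*, 2023.

[9] S. Cohen, A. Alon, R. Omessi, A. Sarid, D. Shamir, O. Zohar. GridSMR: Causal compression for sharded blockchains. arXiv:2610.01443, 2026.

[10] H. Hind, M. Molloy, B. Reed. Colouring a graph frugally. *Combinatorica* 17(4), 1997.

[11] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth. Occam's razor. *Inform. Process. Lett.* 24(6), 1987.

[12] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13, 1972.

[13] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.* 41, 1972.

[14] B. K. Natarajan. On learning sets and functions. *Machine Learning* 4, 1989.

[15] N. Alon, J. H. Spencer. *The Probabilistic Method*, 4th edition, Chapter 5. Wiley, 2016.

[16] R. A. Moser, G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM* 57(2), 2010.
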